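# Half the Arms Are Enough: Optimal Fixed Budget Top Arm Identification with Batch Arm Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget top-$k$ identification among $n$ arms when each batch holds $b$ pulls, at most $r$ of them on any one arm. No consistent algorithm has a better error exponent than an observer who pulls all $n$ arms $r$ times in every batch. We show that for Gaussian rewards about half of those pulls are unnecessary. If $b/r\ge n/2+\ln n+1$, a single algorithm attains the full-information exponent exactly, on every instance. For the best arm we locate the threshold on $b/r$ between $\frac12(n+\ln n)+0.3$ and $\frac12(n+\ln n)+1.3$. When $b/r$ is more than a constant below this threshold, no algorithm is optimal on all instances. Instance optimality with a fixed budget, which is impossible with one pull at a time, therefore has a sharp phase transition in the batch size. For every one-parameter exponential family on a compact range and $k=o(n)$, we also find the fraction that replaces one half in the full-information threshold.

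## 1 Introduction

We are given $n$ arms and must find the $k$ with the largest means, where $1\le k<n$. Each pull of arm $i$ returns an independent reward with law $P_{\theta_i}$. Here $P_z$ has density $e^{zx-\psi(z)}$ with respect to a fixed measure, $\psi''>0$, and $z$ ranges over a known interval $\Theta$. We treat two cases.

- In the *Gaussian case*, $P_z=\mathcal N(z,1)$ and $\Theta=\mathbb R$.
- In the *compact case*, the family is arbitrary (Bernoulli or Poisson, for example), and $\Theta$ is a nondegenerate compact interval in the interior of its natural domain.

An *instance* is a vector $\theta\in\Theta^n$ whose $k$-th and $(k+1)$-th largest coordinates satisfy $\theta_{(k)}>\theta_{(k+1)}$.

We work in the $(b,r)$-batch setting of Jun, Jamieson, Nowak and Zhu [14]. An algorithm is given a budget of $B$ batches. Each batch contains at most $b$ pulls in total and at most $r$ pulls of each arm. In the Twitter application of [14], for example, $b$ of the $n$ users can be followed at once and $r=1$. The *exponent* of an algorithm is
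$$e(\theta)=\liminf_{B\to\infty}-\frac1B\ln \mathbb P_\theta(\text{the output is not the top-}k\text{ set}).$$
An algorithm is *consistent* if its error probability tends to zero on every instance. It is *optimal* if, on every instance, its exponent is at least that of every consistent algorithm.

Write $K(v,u)=\mathrm{KL}(P_v\|P_u)$ and
$$C(u,v)=\psi(u)+\psi(v)-2\psi\big(\tfrac{u+v}2\big),\qquad C(\theta)=C(\theta_{(k)},\theta_{(k+1)}).$$
In the Gaussian case $C(\theta)=\Delta^2/4$, where $\Delta=\theta_{(k)}-\theta_{(k+1)}$. Every consistent algorithm satisfies
$$e(\theta)\le r\,C(\theta),\tag{1}$$
as shown in Section 4. We call $rC(\theta)$ the *full-information exponent*, since it is attained when $b=nr$.

Jun et al. ask for lower bounds in their setting, and in particular for the true role of $r$. We study an exact form of this question: how large must a batch be before the pulls left out of it cost nothing?

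The natural guess is $b=nr$. Consider a Gaussian instance with only two distinct means. Fixed sampling rates $a_i\le r$ give the exponent $\min\frac{\Delta^2}{2}\frac{a_ia_j}{a_i+a_j}$, where the minimum is over top arms $i$ and non-top arms $j$ [10]. This equals $r\Delta^2/4$ only if every rate is $r$. So a static allocation needs $b=nr$ even when it is chosen with knowledge of the instance. The same expression governs the fixed confidence setting [9].

With a fixed budget the guess is wrong. Define
$$\rho_-=\sup_{u>v}\frac{C(u,v)}{K(v,u)},\qquad \rho_+=\sup_{u>v}\frac{C(u,v)}{K(u,v)},$$
with $u,v\in\Theta$. Both lie in $[\frac12,1)$, and both equal $\frac12$ in the Gaussian case. We prove the following.

1. A single algorithm has $e(\theta)\ge\min\{r,b/W\}\,C(\theta)$ on every instance, where $W=\rho_-(n-k)+\rho_+k+O(\log n)$. It is therefore optimal whenever $b/r\ge W$ (Theorem 1).
2. The value of $W$ is best possible to first order when $k=o(n)$. For the Gaussian best arm it is best possible to within an additive $1$ (Theorem 2).
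3. For the Gaussian best arm and $n\ge14$, an optimal algorithm exists if $b/r\ge\frac12(n+\ln n)+1.3$, and none exists if $b/r\le\frac12(n+\ln n)-2$ (Theorems 1 and 3).

For example, with 100 Gaussian arms and $k=r=1$, following 54 arms at a time gives the same exponent as following all 100. Following 52 does not.

Section 3 presents the algorithm and Section 4 the lower bounds.

## 2 Related Work

Selection guarantees expressed through the smallest gap go back to Bechhofer [3]. The standard adaptive fixed budget methods are Successive Rejects [2] and Successive Accepts and Rejects (SAR) [4]. BatchSAR [14] adapts SAR to $(b,r)$-batches. Later work on batched identification studies the number of rounds needed for a small sample complexity [1, 19], and Bayesian allocation rules [5, 12]. Tsopelakos and Fellouris [18] limit the number of sources observed per step in sequential anomaly detection with known distributions. None of these works attains (1) on all instances with $b<nr$.

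With one pull at a time, an optimal algorithm exists for two Gaussian arms [15]. Carpentier and Locatelli [6] showed that with many arms, not knowing the instance costs a logarithmic factor in the exponent. Qin [17] asked whether one algorithm can be optimal on all instances. Degenne [7] gave a negative answer in several cases, and Goldberger [11] extended it to every $n\ge3$ and every one-parameter exponential family. Our result shows where the answer changes in the batch setting. Komiyama, Tsuchiya and Honda [16] express minimax exponents as variational problems. Our lower bounds use their idea of rewards whose law changes over time, together with the widely separated scales of [11].

Eliminating a good arm is harder when it must fall below many rivals at once. This fact underlies the refined analysis of Successive Rejects by Wang, Tzeng and Proutiere [20]. It also underlies the result of Imbens, Qin and Wager [13] that elimination beats uniform sampling on every Gaussian instance with at least three arms. We use the same fact, and claim no novelty for what it gives when $b=r$.

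The difficulty here is the limit $r$. An elimination algorithm samples the contenders at rate $b/n<r$ during its first stage, and it can never recover those pulls. We avoid this by pipelining many short runs of SAR. Our main technical result is that splitting the budget in this way loses nothing in the guaranteed exponent. The final decision compares each hypothesis with its own target exponent, in the spirit of competitive minimax testing [8].

## 3 Attaining the Full-Information Exponent

For $u,v\in\Theta$ and $\alpha,\beta>0$, define
$$\Phi_{u,v}(\alpha,\beta)=\int\min\{\alpha(u-z)_+,\ \beta(z-v)_+\}\,\psi''(z)\,dz .\tag{2}$$
This is zero if $u\le v$. If $u\ge v$, integration by parts gives
$$\Phi_{u,v}(\alpha,\beta)=\alpha\psi(u)+\beta\psi(v)-(\alpha+\beta)\,\psi\Big(\frac{\alpha u+\beta v}{\alpha+\beta}\Big).\tag{3}$$
Thus for $u>v$ we have $C(u,v)=\Phi_{u,v}(1,1)$, $K(v,u)=\Phi_{u,v}(1,\infty)$ and $K(u,v)=\Phi_{u,v}(\infty,1)$.

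We measure how far an empirical mean $y$ falls below parameter $u$, or above parameter $v$, by
$$d_\downarrow(y,u)=\sup_{z\in\Theta,\ z\le u}\{(z-u)y-\psi(z)+\psi(u)\},$$
$$d_\uparrow(y,v)=\sup_{z\in\Theta,\ z\ge v}\{(z-v)y-\psi(z)+\psi(v)\}.$$
Both are nonnegative and convex in $y$. The first is nonincreasing and the second nondecreasing. In the Gaussian case they are $(u-y)_+^2/2$ and $(y-v)_+^2/2$. For every $y$,
$$\alpha\,d_\downarrow(y,u)+\beta\,d_\uparrow(y,v)\ge\Phi_{u,v}(\alpha,\beta).\tag{4}$$
When $u>v$, this follows by taking $z=(\alpha u+\beta v)/(\alpha+\beta)$ in both suprema. Otherwise it is trivial.

The sampling schedule is given by weights $w_1^\pm=1$ and, for $j\ge1$,
$$w^-_{j+1}=\sup_{u>v,\ \beta\le\alpha}\frac{\Phi_{u,v}(\alpha,\beta)}{\Phi_{u,v}(\alpha,j\beta)},\qquad
w^+_{j+1}=\sup_{u>v,\ \alpha\le\beta}\frac{\Phi_{u,v}(\alpha,\beta)}{\Phi_{u,v}(j\alpha,\beta)}.\tag{5}$$

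**Lemma 1.** *The weights are nonincreasing in $\ell$, and $\frac12\le\rho_\pm\le w_\ell^\pm\le1$.*

*(a) In the Gaussian case, $\rho_\pm=\frac12$ and $w_\ell^\pm=\frac{\ell}{2(\ell-1)}$ for $\ell\ge2$.*

*(b) In the compact case, let $\kappa=\max_\Theta\psi''/\min_\Theta\psi''$. Then $\rho_\pm\le\frac{\kappa}{1+\kappa}$, and $w_\ell^\pm\le\rho_\pm+\frac{\kappa^2}{\ell-1}$ for $\ell\ge2$.*

Proofs that are not given in the main text are in the supplementary material.

Fix an integer $L\ge2$. It matters only for finite budgets, and $L=n$ is the default. Put
$$W=\sum_{\ell=1}^{k}w^+_{\min\{\ell,L\}}+\sum_{\ell=1}^{n-k}w^-_{\min\{\ell,L\}}.$$
Our building block is SAR with this schedule.

> **Algorithm 1** Tournament($D$)
>
> 1. Create *accept step* $\ell$ at level $\lceil w^+_{\min\{\ell,L\}}D\rceil$, for $\ell=1,\dots,k$.
> 2. Create *reject step* $\ell$ at level $\lceil w^-_{\min\{\ell,L\}}D\rceil$, for $\ell=1,\dots,n-k$.
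> 3. Order the steps by increasing level, breaking ties by decreasing $\ell$. Start with all arms active and no rewards.
> 4. At each step, pull every active arm until its number of rewards equals the level. An accept step then accepts the active arm with the largest empirical mean, and a reject step rejects the one with the smallest. That arm becomes inactive.

Steps of each type occur in decreasing order of $\ell$. The steps at one level form a *stage*, so there are at most $2L$ stages. The rewards of one arm in one stage form a *block*. Each arm receives between $D/2$ and $D$ pulls, and the total is at most $WD+n$.

A *hypothesis* is a triple $h=(S,u,v)$, with $|S|=k$ and $u>v$ in $\Theta$. It asserts that the arms in $S$ have parameter at least $u$ and the others have parameter at most $v$. For one run of the tournament, define
$$c_i(h)=\sum_{\text{blocks of arm }i}(\text{block size})\times\begin{cases}d_\downarrow(\text{block mean},u)&i\in S,\\ d_\uparrow(\text{block mean},v)&i\notin S.\end{cases}$$
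Let $\mathrm{cost}(h)$ be the sum of the $\min\{2L,n\}$ largest values $c_i(h)$.

> **Algorithm 2** PipelinedSAR
>
> **Input:** $n,k,b,r,B$, and integers $L\ge2$ and $M\ge1$.
>
> 1. Set $s=\lfloor B/(M+2L)\rfloor$ and $D=\lfloor s\min\{r,b/W\}\rfloor-2$. Divide time into slots of $s$ batches.
> 2. Run $M$ copies of Tournament($D$), each on its own fresh rewards. Copy $t$ performs its $q$-th stage in slot $t+q-1$.
> 3. Call $h=(S,u,v)$ *plausible* if its cost, summed over the copies, is less than $MD\,C(u,v)$.
> 4. Output the set $S$ of a plausible hypothesis, or any set if there is none.

Each slot contains each stage at most once, so a slot needs no more pulls than one tournament. When $b/r\ge W$, an arm that keeps reaching the last stage is pulled at nearly the full rate $r$.

The price is that the copies can disagree. We show that their evidence can still be combined without loss, because two hypotheses with different sets are never both plausible. The proof takes a weighted average of the two costs, and the next lemma chooses the weight. We write $\bar\lambda=1-\lambda$.

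**Lemma 2.** *Let $0<u-v\le u'-v'$, and put $C=C(u,v)$ and $C'=C(u',v')$. There is $\lambda\in[\frac12,1)$ such that $P=\Phi_{u,v'}(\lambda,\bar\lambda)$ and $Q=\Phi_{u',v}(\bar\lambda,\lambda)$ satisfy*
$$P+Q\ge\lambda C+\bar\lambda C',\tag{6}$$
*and either $\lambda=\frac12$ or $\max\{P,Q\}\le\bar\lambda C'$.*

**Lemma 3.** *Let $h=(S,u,v)$ and $h'=(S',u',v')$ be hypotheses with $S\ne S'$. There is $\lambda\in(0,1)$, depending only on $h$ and $h'$, such that every run of Tournament($D$) satisfies*
$$\lambda\,\mathrm{cost}(h)+\bar\lambda\,\mathrm{cost}(h')\ge D\big(\lambda C(u,v)+\bar\lambda C(u',v')\big).\tag{7}$$

*Proof.* Label the hypotheses so that $u-v\le u'-v'$, and take $\lambda,P,Q,C,C'$ from Lemma 2. Put $f_i=\lambda c_i(h)+\bar\lambda c_i(h')$. We use three facts.

- The left side of (7) is at least the sum of $f_i$ over any set of at most $2L$ arms.
- If arm $i$ has empirical mean $y$ at a step of level $T$, then by convexity $c_i(h)$ is at least $T$ times the corresponding divergence at $y$. The same holds for $h'$.
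- By (4) applied to each block, an arm with $T$ rewards has $f_i\ge TP$ if $i\in S\setminus S'$, and $f_i\ge TQ$ if $i\in S'\setminus S$.

**Case 1: $|S\setminus S'|\ge2$.** Take two arms from $S\setminus S'$ and two from $S'\setminus S$. Each has at least $D/2$ rewards, so their values $f_i$ sum to at least $D(P+Q)$. Now apply (6).

**Case 2: the accepted set is neither $S$ nor $S'$.** Consider the first step that disagrees with $S$. Suppose it is reject step $\ell$, and that it rejects a member of $S$ with empirical mean $y$. All earlier steps agreed with $S$, so exactly $\ell$ arms outside $S$ are active. Each has empirical mean at least $y$. With $j=\min\{\ell,L\}$, (4) and (5) give
$$\mathrm{cost}(h)\ge w_j^-D\,\big[d_\downarrow(y,u)+j\,d_\uparrow(y,v)\big]\ge w^-_jD\,\Phi_{u,v}(1,j)\ge DC .$$
An accept step is symmetric. The same argument gives $\mathrm{cost}(h')\ge DC'$, and (7) follows.

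**Case 3: $S\setminus S'=\{i\}$, $S'\setminus S=\{i'\}$, and the accepted set is $S$ or $S'$.** One of $i,i'$ is accepted and the other is rejected. We attach a group to each of them. If the arm is removed at step $\ell$ of its type, let $j=\min\{\ell,L\}-1$. Its group consists of the arm and the next $j$ arms removed by steps of the same type, which we call its companions.

Let $y$ be the arm's empirical mean when it is removed. The companions of the accepted arm lie in $S\cap S'$ and have empirical means at most $y$ at that step. The companions of the rejected arm lie outside $S\cup S'$ and have empirical means at least $y$.

The two groups are disjoint and contain at most $2L$ arms in total. By (6), it suffices to show that the group of $i$ contributes at least $DP$ and the group of $i'$ at least $DQ$. If $j=0$, the arm has $D$ rewards and the third fact applies. So assume $j\ge1$.

Suppose the accepted set is $S'$. Since $\bar\lambda\le\lambda$, (4) and (5) show that the group of $i$ contributes at least
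$$w^-_{j+1}D\big[\lambda d_\downarrow(y,u)+j\bar\lambda\, d_\uparrow(y,v')\big]\ge w^-_{j+1}D\,\Phi_{u,v'}(\lambda,j\bar\lambda)\ge DP,$$
and that the group of $i'$ contributes at least
$$w^+_{j+1}D\big[j\bar\lambda\, d_\downarrow(y,u')+\lambda d_\uparrow(y,v)\big]\ge w^+_{j+1}D\,\Phi_{u',v}(j\bar\lambda,\lambda)\ge DQ.$$

Suppose the accepted set is $S$. If $\lambda=\frac12$, exchange $h$ and $h'$ in the previous paragraph. Otherwise $\max\{P,Q\}\le\bar\lambda C'$, and we count only the costs under $h'$. The groups of $i$ and $i'$ contribute at least
$$\bar\lambda\,w^+_{j+1}D\,\Phi_{u',v'}(j,1)\qquad\text{and}\qquad\bar\lambda\,w^-_{j+1}D\,\Phi_{u',v'}(1,j),$$
respectively. By (5), each is at least $\bar\lambda DC'\ge D\max\{P,Q\}$. ∎

The weight $\lambda$ does not depend on the rewards, so (7) can be summed over the copies. This yields the main theorem.

**Theorem 1.** *Suppose $D\ge1$. PipelinedSAR uses at most $B$ batches of the $(b,r)$-batch setting. For every instance $\theta$ and every $\varepsilon\in(0,1)$, its error probability is at most*
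$$\big(n^{2L}\varepsilon^{-4L^2}\big)^M\exp\big(-(1-\varepsilon)MD\,C(\theta)\big).\tag{8}$$
*With $L=n$ and $M=\lfloor\sqrt B\rfloor$, it satisfies*
$$e(\theta)\ge\min\{r,\ b/W\}\,C(\theta)\qquad\text{for every instance }\theta .$$
*In particular, if $b/r\ge W$, it attains the full-information exponent on every instance and is optimal.*

Take $L=n$. In the compact case, Lemma 1 gives $W\le\rho_-(n-k)+\rho_+k+O(\kappa^2\log n)$. In the Gaussian case, with $H_m=\sum_{i=1}^m1/i$,
$$W=\tfrac12\big(n+2+H_{k-1}+H_{n-k-1}\big).\tag{9}$$
Since $H_{m-1}\le\ln m+0.58$, this is at most $n/2+\ln n+1$ for every $k$. For $k=1$ it is less than $\frac12(n+\ln n)+1.3$.

**Practical Considerations.** The proof of (8) uses only independence and a Chernoff bound for each block. The Gaussian version of the algorithm, with rewards rescaled, therefore works for arbitrary $\sigma$-sub-Gaussian rewards, with $C(\theta)$ replaced by $\Delta^2/(4\sigma^2)$. For the $[0,1]$ rewards of [14] and $b/r\ge W$, the exponent is at least $r\Delta^2$.

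The parameter $L$ controls the prefactor. Fix $\varepsilon$, and take $L$ of order $\kappa^2/\varepsilon$ and $M$ of order $L/\varepsilon$, with $\kappa=1$ in the Gaussian case. This increases $W$ by at most $\varepsilon n$. If $b/r\ge W$ and $B$ exceeds a constant, (8) becomes $n^{O(1)}\exp(-(1-O(\varepsilon))\,rB\,C(\theta))$, where the constants depend only on $\varepsilon$ and $\kappa$.

## 4 Lower Bounds

Let $\mathcal A=\{a\in[0,r]^n:\sum_ia_i\le b\}$ be the set of feasible sampling rates. The next lemma is a standard change of measure, in the form that we need.

**Lemma 4.** *Fix an algorithm and a vector $x\in\Theta^n$, possibly with ties.*

*(i) There are $a\in\mathcal A$ and a $k$-set $S$ such that every instance $\theta$ whose top-$k$ set is not $S$ satisfies*
$$e(\theta)\le\sum_ia_iK(x_i,\theta_i).$$
*If the algorithm is consistent and $x$ is an instance, then $S$ is the top-$k$ set of $x$.*

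*(ii) For each $\tau\in(0,1)$ there is $a\in\mathcal A$ such that, for all $z\in\Theta^n$ and all instances $\theta,\theta'$ with different top-$k$ sets,*
$$\min\{e(\theta),e(\theta')\}\le\max_{\vartheta\in\{\theta,\theta'\}}\sum_i\big[\tau a_iK(x_i,\vartheta_i)+(1-\tau)\,r\,K(z_i,\vartheta_i)\big].$$

To derive (1), let $m$ be the midpoint of $\theta_{(k)}$ and $\theta_{(k+1)}$. Obtain $x$ from $\theta$ by moving the $k$-th best arm to $m-\eta$ and the $(k+1)$-th best to $m+\eta$. Apply part (i), let $\eta\downarrow0$, and use $K(m,\theta_{(k)})+K(m,\theta_{(k+1)})=C(\theta)$.

For the rest of the paper, put $N=\max\{k,n-k\}+1$.

**Theorem 2.** *Suppose an algorithm satisfies $e(\theta)\ge R\,C(\theta)$ on every instance, where $R>0$.*

*(a) Then $R\le r$ and $b/R\ge\max\{\rho_-(n-k),\ \rho_+k\}$.*

*(b) In the Gaussian case, $b/R>\frac12(N+\ln N)+0.3$.*

*(c) In the Gaussian case with $R=r$ and $k\le n/2$,*
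$$\frac br\ge\frac{n-k}2+\frac{(k-1)^2}{2(n-k)}.$$

For $k=o(n)$, part (a) and Theorem 1 show that the best possible $R$ is
$$\min\Big\{r,\ (1+o(1))\frac{b}{\rho_-n}\Big\}$$
in every family. Thus the two constraints combine as a minimum, with no further first-order loss.

For the Gaussian best arm, part (b) matches (9) to within $1$. Part (c) shows that the full-information threshold is also $n/2+O(\log n)$ at $k=n/2$. Its right side is at least $(\sqrt2-1)(n-1)$. By the symmetry between $k$ and $n-k$, the value (9) is therefore within a factor $1.21+o(1)$ of the threshold for every $k$.

Failure to attain (1) does not by itself exclude an optimal algorithm, since (1) might be out of reach for every algorithm on the instances concerned. The next theorem does exclude one.

**Theorem 3.** *In the Gaussian case, if $N\ge14$ and $b/r\le\frac12(N+\ln N)-2$, then no algorithm is optimal.*

## 5 Future Work

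Three questions remain open. The first is the exact Gaussian best arm threshold, which we have confined to an interval of length one. The second is the limiting fraction when $k/n$ tends to a value strictly between $0$ and $\frac12$, where Theorem 2(c) and (9) do not meet. The third concerns $b/r\ll n$. Our guarantee there depends only on the boundary gap, so BatchSAR can do better on instances with many large gaps. By Theorem 3 some trade-off between instances is unavoidable, and we do not know its exact form.

# Supplementary Material

## A Proof of Lemma 1

We treat $w^-$ and $\rho_-$. The other sign is symmetric. Fix $u>v$ and put $G(t)=\Phi_{u,v}(1,t)$. By homogeneity, $w^-_{j+1}$ is the supremum of $G(t)/G(jt)$ over $u>v$ and $0<t\le1$. Similarly, $\rho_-$ is the supremum of $G(1)/G(\infty)$. Since $G$ is increasing, the weights are nonincreasing and lie in $[\rho_-,1]$.

If $\psi''\equiv1$, then
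$$G(t)=\frac{(u-v)^2}2\cdot\frac t{1+t},\qquad G(\infty)-G(t)=\frac{(u-v)^2}2\cdot\frac1{1+t}.\tag{10}$$
Hence $G(1)/G(\infty)=\frac12$, and $G(t)/G(jt)=\frac{1+jt}{j(1+t)}$ is largest at $t=1$. This proves (a). In any family, continuity of $\psi''$ gives $G(1)/G(\infty)\to\frac12$ as $u\downarrow v$, so $\rho_-\ge\frac12$.

For (b), both $G(t)$ and $G(\infty)-G(t)$ are integrals of nonnegative functions against $\psi''$. Comparison with (10) gives
$$\frac1{\kappa t}\le\frac{G(\infty)-G(t)}{G(t)}\le\frac\kappa t .$$
The left inequality yields $G(1)/G(\infty)\le\kappa/(1+\kappa)$ and $G(t)/G(\infty)\le\kappa t$. The right inequality, applied at $jt$, then yields for $t\le1$
$$\frac{G(t)}{G(jt)}\le\frac{G(t)}{G(\infty)}\Big(1+\frac{\kappa}{jt}\Big)\le\rho_-+\frac{\kappa^2}j.\qquad∎$$

## B Proof of Lemma 2

Put
$$m=\tfrac{u+v}2,\qquad m'=\tfrac{u'+v'}2,\qquad \nu=\lambda u+\bar\lambda v',\qquad \nu'=\lambda v+\bar\lambda u'.$$
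Then $\nu+\nu'=2\lambda m+2\bar\lambda m'$. If the intervals $[v,u]$ and $[v',u']$ intersect, (3) gives
$$P+Q-\lambda C-\bar\lambda C'=2\lambda\psi(m)+2\bar\lambda\psi(m')-\psi(\nu)-\psi(\nu').$$
A convex function lies below its chords, so we have the following criterion.

(∗) If the intervals intersect, and $\nu$ and $\nu'$ both lie between $m$ and $m'$, then (6) holds.

**Intervals that are not nested.** Suppose $[v,u]\not\subseteq[v',u']$, and take $\lambda=\frac12$. Since $u-v\le u'-v'$, the differences $u-u'$ and $v-v'$ have the same sign. At $\lambda=\frac12$, (6) is symmetric in the two intervals, so we may assume $u\ge u'$ and $v\ge v'$. From here on we do not use the ordering of the lengths.

If $u'\ge v$, then $\nu,\nu'\in[m',m]$ and (∗) applies. If $u'<v$, raise $u'$ to $v$. This leaves $P$, $Q=0$ and $C$ unchanged and increases $C'$, so the claim follows from the case $u'=v$.

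**Nested intervals.** Suppose $v'\le v<u\le u'$, and let
$$\lambda_1=\frac{u'-v'}{(u-v)+(u'-v')}\in[\tfrac12,1).$$
For $\lambda\le\lambda_1$ we have $\nu\le\nu'$, with equality at $\lambda_1$. At $\lambda=\frac12$, (2) gives $\max\{P,Q\}\le\bar\lambda C'$. Let $\lambda$ be the largest point of $[\frac12,\lambda_1]$ at which this inequality holds. It remains to check (6).

If $\lambda=\lambda_1$, then $\nu=\nu'=\lambda m+\bar\lambda m'$, and (∗) applies.

If $\lambda<\lambda_1$, then $\max\{P,Q\}=\bar\lambda C'$ by continuity. Reflecting the parameter axis exchanges $P$ and $Q$, so we may assume $Q=\bar\lambda C'$. There are two possibilities.

- Suppose $\nu\ge m$. Then $2\lambda m+2\bar\lambda m'=\nu+\nu'\ge2m$, so $m'\ge m$. Since $\lambda\ge\frac12$, it follows that $\nu+\nu'\le m+m'$. Hence $m\le\nu\le\nu'\le m'$, and (∗) applies.
- Suppose $\nu<m$, that is, $\lambda(u-m)<\bar\lambda(m-v')$. The increasing affine function $\bar\lambda(z-v')$ is nonnegative at $z=v$. At $z=m$ it exceeds the peak of the tent function $\lambda\min\{u-z,z-v\}$. It therefore dominates the tent on $[v,u]$, as does $\lambda(u-z)$. By (2), $P\ge\lambda C$. Adding $Q=\bar\lambda C'$ gives (6). ∎

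## C Proof of Theorem 1

**Feasibility.** At most $M+2L$ slots are used, so there are at most $B$ batches. The levels and the number of active arms in each stage are deterministic, and a slot contains each stage at most once. Hence a slot requests at most $D\le rs$ pulls of each arm. Since $W\ge n/2$, its total number of pulls is at most
$$WD+n\le bs-2W+n\le bs.$$
All these pulls are known when the slot begins. List them arm by arm, and deal them cyclically into the $s$ batches. Each batch then has at most $b$ pulls, and at most $r$ pulls of each arm.

**Uniqueness.** Suppose $h$ and $h'$ have different sets. Summing (7) over the $M$ copies shows that they cannot both be plausible.

**Error probability.** Let $h^*=(S^*,\theta_{(k)},\theta_{(k+1)})$, where $S^*$ is the true top-$k$ set. By uniqueness, the algorithm errs only if $h^*$ is not plausible.

Generate in advance every block that an arm could receive in any copy. These blocks are independent. Let $Z$ be the term that one block contributes to $c_i(h^*)$. We claim that $\mathbb P(Z>t)\le e^{-t}$ for $t\ge0$.

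To see this, let $i\in S^*$ and $u=\theta_{(k)}$, and let the block have size $T$ and mean $y$. The event $\{Z>t\}$ is the union over $z\le u$ of the events
$$\{T[(z-u)y-\psi(z)+\psi(u)]>t\}.$$
These are lower half-lines in $y$, so they are nested. Under $P_u$, each has probability at most $e^{-t}$ by Markov's inequality, and hence so does their union. Under $P_{\theta_i}$ with $\theta_i\ge u$, the probability is no larger. Arms outside $S^*$ are symmetric.

It follows that $\mathbb E e^{(1-\varepsilon)Z}\le1/\varepsilon$. The cost of one copy is at most a maximum of at most $n^{2L}$ sums, each involving at most $4L^2$ blocks. Therefore its exponential moment of order $1-\varepsilon$ is at most $n^{2L}\varepsilon^{-4L^2}$. The copies are independent, so Markov's inequality gives (8).

Finally, take $L=n$, $M=\lfloor\sqrt B\rfloor$ and $\varepsilon=1/B$. The logarithm of the prefactor is $o(B)$, and $MD/B\to\min\{r,b/W\}$. This gives the exponent. Optimality for $b/r\ge W$ follows from (1). ∎

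## D Proof of Lemma 4

**Part (i).** Let $T_i$ be the number of pulls of arm $i$. Under $x$, the pair consisting of $(T_i/B)_i$ and the output takes values in a compact set. It therefore converges in law along a subsequence of budgets. Let $(a,S)$ be a point in the support of the limit.

Fix $\eta>0$. Let $E$ be the event that the output is $S$ and $\max_i|T_i/B-a_i|<\eta$. There is $c>0$ such that $\mathbb P_x(E)\ge c$ for all large $B$ in the subsequence. If the algorithm is consistent and $x$ is an instance, this forces $S$ to be the top-$k$ set of $x$.

Under $x$, the log-likelihood ratio of $x$ against $\theta$ equals $\sum_iT_iK(x_i,\theta_i)$ plus a centered martingale with variance $O(B)$. By Chebyshev's inequality, the martingale is at most $B^{2/3}$ with probability tending to one. Changing measure gives
$$\mathbb P_\theta(E)\ge\frac c2\exp\Big(-B\sum_i(a_i+\eta)K(x_i,\theta_i)-B^{2/3}\Big)$$
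for large $B$ in the subsequence. The event $E$ is an error under $\theta$. Let $B\to\infty$ and then $\eta\downarrow0$.

**Part (ii).** Draw rewards from $x$ during the first $\lfloor\tau B\rfloor$ batches, and from $z$ afterwards. Choose $a$ as above, using only the sampling rates of the first phase. Then $a$ does not depend on $z$.

Along the subsequence, the first-phase rates are within $\eta$ of $a$ with probability at least some $c>0$. Every output is wrong for $\theta$ or for $\theta'$. So for one of them, say $\vartheta$, and along a further subsequence, the rates are within $\eta$ of $a$ and the output is wrong for $\vartheta$ with probability at least $c/2$. Change measure to $\vartheta$ as in part (i), bounding the second-phase pulls of each arm by $r\lceil(1-\tau)B\rceil$. ∎

## E Proof of Theorem 2

The algorithm has a positive exponent on every instance, so it is consistent.

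**Part (a).** The bound $R\le r$ follows from (1). Fix $u>v$. Let $x$ have $k-1$ coordinates equal to $u$ and $n-k+1$ equal to $v$, and take $(a,S)$ from Lemma 4(i).

Raising one low arm $i$ to $u$ gives an instance. At least $n-k$ of these instances have a top-$k$ set different from $S$, and each of those gives $a_iK(v,u)\ge RC(u,v)$. Summing, and taking the supremum over $u>v$, gives $b\ge R\rho_-(n-k)$. Starting with $k+1$ arms at $u$ and lowering one of them gives $b\ge R\rho_+k$.

**Part (b).** Negating the rewards exchanges $k$ and $n-k$, so assume $N=n-k+1$. For large $\Gamma$, set $x_i=-\Gamma^{2i}$ for $i\le N$, and put the remaining $k-1$ arms at $\Gamma^{2N+2}$.

For $2\le j\le N$ and $\beta\in[0,1]$, define $\theta^{j,\beta}$ from $x$ by moving arm $j$ to $\beta\Gamma^{2j+1}$ and arms $1,\dots,j-1$ to $-(1-\beta)\Gamma^{2j+1}$. This instance has gap $\Gamma^{2j+1}$, and its top-$k$ set differs from that of $x$.

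Take $a$ from Lemma 4(i) and write $A_j=a_1+\dots+a_j$. Then
$$e(\theta^{j,\beta})\le\tfrac12\Gamma^{4j+2}\big[a_j\beta^2+A_{j-1}(1-\beta)^2+O(1/\Gamma)\big].\tag{11}$$
The left side is at least $R\,\Gamma^{4j+2}/4$. Pass to a limit point of $a$ as $\Gamma\to\infty$, and minimize over $\beta$. This gives $a_jA_{j-1}/A_j\ge R/2$. Equivalently, $A_{j-1}>R/2$ and
$$A_j\ge\varphi_R(A_{j-1}),\qquad\text{where}\quad\varphi_R(A)=\frac{2A^2}{2A-R}=A+\frac R2+\frac{R^2}{2(2A-R)}.\tag{12}$$

On $(R/2,\infty)$, the function $\varphi_R$ is convex, with minimum $2R$ at $A=R$. Define $V_2=2$ and $V_j=\varphi_1(V_{j-1})$. By induction $A_j\ge RV_j$, so $b\ge RV_N$.

To estimate $V_N$, put $y_j=2V_j$ and $\delta_j=1/(y_{j-1}-1)$. Then
$$y_j-y_{j-1}=1+\delta_j\qquad\text{and}\qquad y_j/y_{j-1}=1+\delta_j.$$
So $y_j\ge j+2$, and $y_j-\ln y_j$ increases by at least $1$ at each step. Since $y_2=4$,
$$y_N\ge N+2-\ln4+\ln y_N>N+\ln N+0.6 .$$
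Thus $V_N>\frac12(N+\ln N)+0.3$.

**Part (c).** Suppose $b/r$ is smaller than the stated bound by $\eta n$, with $\eta>0$. The bound is below $n/2$, so $\eta<\frac12$. Put $y=(k-1)/(n-k)$. Let $x$ have $k-1$ arms at $1$, one middle arm at $y$, and $n-k$ arms at $-1$. Take $a$ from Lemma 4(ii) with $\tau=\eta$.

Let $r\alpha_+$ and $r\alpha_-$ be the smallest rates $a_i$ among the arms at $1$ and at $-1$, respectively. We claim that at least one of the inequalities
$$1+y^2+2\alpha_-\le2-2\eta,\qquad(1-y)^2+2\alpha_++2\alpha_-\le2-2\eta\tag{13}$$
holds. When $k=1$, omit the second inequality and all terms involving $\alpha_+$. If neither holds, then
$$\frac br\ge(k-1)(\alpha_++\alpha_-)+(n-2k+1)\alpha_->(k-1)y+(n-k)\frac{1-y^2}2-\eta n=\frac br,$$
a contradiction.

We now choose two arms. Let $i'$ be the least sampled arm at $-1$. If the first inequality in (13) holds, let $i$ be the middle arm. Otherwise let $i$ be the least sampled arm at $1$.

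Obtain $\theta$ from $x$ by raising the middle arm to $1$. Obtain $\theta'$ from $\theta$ by exchanging arms $i$ and $i'$. Both instances have $C=1$. Put
$$J=\frac1r\sum_la_lK(x_l,\theta_l),\qquad J'=\frac1r\sum_la_lK(x_l,\theta'_l).$$
The middle arm has rate at most $r$. Hence $J+J'$ is at most the left side of the chosen inequality in (13), and $J+J'\le2-2\eta$.

Let $z$ agree with $\theta$ except that $z_i=t$ and $z_{i'}=-t$, where $t=\frac{\tau(J-J')}{4(1-\tau)}$. The two sums in Lemma 4(ii), divided by $r$, are
$$\tau J+(1-\tau)(1-t)^2\qquad\text{and}\qquad\tau J'+(1-\tau)(1+t)^2.$$
They are equal. Since $|J-J'|\le2$ and $\tau=\eta<\frac12$, their common value is
$$\tau\,\frac{J+J'}2+(1-\tau)(1+t^2)\le1-\tau\eta+\frac{\tau^2}{4(1-\tau)}\le1-\frac{\eta^2}2 .$$
So $\min\{e(\theta),e(\theta')\}<r$, contradicting $R=r$. ∎

## F Proof of Theorem 3

Assume again that $N=n-k+1$, and suppose an optimal algorithm exists. Its exponent is at least that of uniform sampling, so it is consistent. For $2\le j\le N$, define
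$$W_j=\tfrac12(j+2+H_{j-2}),\qquad R_j=\min\{r,b/W_j\}.$$
Here $W_j$ is the value of (9) for finding the best of $j$ arms. Since $H_{N-2}\ge\ln N$ for $N\ge14$, the hypothesis gives $b/r\le W_N-3$. Put $R=R_N=b/W_N$, and note that $R_j\ge R$ for all $j$.

**Competitors.** Fix $j$ and $\Gamma$, and consider the following algorithm. It samples uniformly for $\lfloor B/\Gamma\rfloor$ batches, accepts the $k-1$ empirically best arms, and keeps the next $j$. It then uses PipelinedSAR to select one of those $j$ arms. This algorithm is consistent.

On the instance $\theta^{j,\beta}$ of Section E, arms $1,\dots,j$ are at distance at least $\Gamma^{2j+2}/2$ from all other arms. The first phase therefore accepts or keeps a wrong arm with an exponent of order at least $\Gamma^{4j+3}$. By Theorem 1, for large $\Gamma$ the competitor's exponent is at least $(1-1/\Gamma)R_j\Gamma^{4j+2}/4$.

The optimal algorithm does at least as well. Applying (11) to it and passing to the limit as before, we obtain $a\in\mathcal A$ with
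$$A_{j-1}>R_j/2\quad\text{and}\quad A_j\ge\varphi_{R_j}(A_{j-1}),\qquad 2\le j\le N.$$

**These rates are infeasible.** Put $E_j=A_j-RV_j$. Then $E_2\ge2(R_2-R)\ge0$. By (12), $\varphi_{R_j}\ge\varphi_R+(R_j-R)/2$. For $j\ge3$, the convex function $\varphi_R$ has slope
$$1-(2V_{j-1}-1)^{-2}\ge1-j^{-2}$$
at the point $RV_{j-1}$. By induction,
$$E_j\ge(1-j^{-2})E_{j-1}+\tfrac12(R_j-R)\ge0 .$$
Since $\prod_{j\ge3}(1-j^{-2})=\frac23$, it follows that $E_N\ge\frac13\sum_{j=2}^N(R_j-R)$.

On the other hand, $E_N\le b-RV_N=R(W_N-V_N)<R$. Hence
$$\sum_{j=2}^N\Big(\frac{R_j}R-1\Big)<3.\tag{14}$$

Every term in (14) is nonnegative, and $R_j/R=W_N/\max\{b/r,W_j\}$. The increments of $W_j$ lie in $[\frac12,1]$, so $W_j\le W_N-3$ for the $N-7$ indices $2\le j\le N-6$. The sum in (14) is therefore at least $3(N-7)/(W_N-3)$.

Finally, $W_{14}<10$, so $W_N\le N-4$ for all $N\ge14$. The sum is thus at least $3$, which contradicts (14). ∎
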